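# A Square-Root Law for Multi-Model Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much air time wireless federated learning (FL) can save by training several models concurrently. We consider $M$ smooth, strongly convex models, $K$ devices, and an $N$-antenna base station with Rayleigh channels. We optimize jointly over the learning algorithm, the channel-aware device schedule, and the downlink beamformers. For large, ill-conditioned models and $N\gtrsim\log K$, the optimal speedup over sequential training is $\Theta(\min\{M,\sqrt N,\sqrt K\})$ whenever the signal-to-noise ratio $P$ is at least a fixed positive power of $KN$. The same law holds within a logarithmic factor for every $P\ge1$. Thus $N$ antennas train about $\sqrt N$ models in the time of one, however many devices are available. The main step is a converse for multi-group multicast beamforming: groups of $b$ devices share a sum rate of $O((1+N/b)\log(KNP))$, even if they are formed after seeing the channels. Rate splitting adds at most a logarithmic factor. The matching design uses zero-forcing and finite packets, and has no error floor.

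## I. Introduction

In federated learning (FL) [1], a server trains a model on data that remain at the devices. When the server is a base station (BS), each training step begins with a wireless transmission of the model, so air time limits the speed of learning. A BS with several models to train can take them in turn, or it can use its antennas to send different models to different devices at once. The question is how much the second option can gain.

Most analyses of wireless FL concern one model, with noise on the downlink [2] or on both links [3]. Bhuyan, Moharir and Joshi [4] analyzed concurrent training over ideal links. They defined its gain as the ratio of sequential to concurrent training time, and used convergence upper bounds as proxies for both times. Zhang, Dong, Liang, Afana and Ahmed [5] brought the problem to a multi-antenna downlink. They combined round robin scheduling with multi-group multicast beamforming, bounded the optimality gap by a sum of inverse signal-to-interference-plus-noise ratios (SINRs), and observed a large gain in simulation. An uplink counterpart appears in [6]. These works give no lower bound on the training time, so they leave the best possible gain open.

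Two separate theories bear on this question. For one model and ideal links, the optimal numbers of rounds [7] and of gradient evaluations [8] are known, and minibatch variance reduction attains both [9]. For multi-group multicast with given groups, asymptotic rates are known as the number of users [10] or the signal-to-noise ratio [11] grows. Neither theory settles the question. An FL server may form its groups after seeing the channels, may draw them from a population far larger than its array, and may serve them at any SINR.

This paper gives matching bounds that allow all of this freedom. Theorem 1 shows that the optimal gain has order
$$
g\triangleq\min\{M,\sqrt N,\sqrt K\}.
$$
The square root arises because an accelerated method needs about $s$ devices per step to take $s$ steps between full synchronizations. Training $s$ models at once therefore occupies $s^2$ receivers. Theorem 2 shows that no beamformer or grouping serves substantially more than $N$ of them at full rate. That converse, and the resulting dependence of training time on $N$, are the main new results. Our hard learning instance adapts the constructions of [7], [8]. Our optimizer is loopless Katyusha [9], [12], [13], with differential quantization in the spirit of [14].

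The lower bound has two restrictions. A device trains a model only after receiving a full packet for it, and the BS uses Gaussian codebooks. Within this class the protocol is arbitrary.

## II. System Model

### A. Multi-Model FL System

A server and $K\ge2$ devices train $M$ models with $D$ parameters each. Device $k$ holds a loss $F_m^k$ for each model $m$. The global loss is $F_m=\frac1K\sum_kF_m^k$, with minimizer $\theta_m^\star\in\mathbb R^D$.

In round $t$, the server chooses disjoint, possibly empty device groups $\mathcal K_{1,t},\dots,\mathcal K_{M,t}$. The round then has three steps.

- *Downlink broadcast:* Each nonempty group receives a packet of $\ell$ nats. As in [5], a real scaling factor may accompany it on a signaling channel.
- *Local model update:* Each device in $\mathcal K_{m,t}$ evaluates $F_m^k$ and its gradient at up to $J\ge2$ adaptively chosen points. Unscheduled devices are idle.
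- *Uplink aggregation:* The scheduled devices report to the server.

The server eventually stops and outputs estimates $\hat\theta_m$. A *protocol* is any randomized rule for these choices, which may depend on the channels and on the past.

Our lower bound allows unlimited reports. It also lets each scheduled device know, at the start of a round, everything that anyone has observed. Our upper bound needs only the sum of one integer vector per device from each group. As in [5], the groups have orthogonal uplink channels. We take these to be error-free and count downlink time only.

### B. Wireless Communication Model

The BS has $N$ antennas and power $P\ge1$. Each device has one antenna and unit noise power. The channels $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$ are independent, drawn once, and known to the BS.

The BS sends independent Gaussian codewords with covariances $\mathbf Q_m\succeq0$, where $\sum_m\operatorname{tr}\mathbf Q_m\le P$. The beamformers of [5] are the case $\mathbf Q_m=\mathbf w_m\mathbf w_m^H$. A device $k$ in group $m$ collects $\ln(1+\mathrm{SINR}_k)$ nats per channel use, where
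$$
\mathrm{SINR}_k=\frac{\mathbf h_k^H\mathbf Q_m\mathbf h_k}{1+\sum_{j\ne m}\mathbf h_k^H\mathbf Q_j\mathbf h_k}.
$$
The BS may switch covariances during a round. The round ends when every scheduled device has collected $\ell$ nats. We write $T_t$ for its length in channel uses, and $T=\sum_tT_t$.

We also consider *rate splitting* in a general form. The BS sends any number of Gaussian streams $i$, with covariances $\mathbf Q_i$ of total trace at most $P$, and rates $R_i$. Each rate is divided among the packets. Device $k$ jointly decodes a set $\mathcal S_k$ of streams and keeps the parts that belong to its packet. With $\mathbf Q_{\mathcal U}=\sum_{i\in\mathcal U}\mathbf Q_i$, this requires
$$
\sum_{i\in\mathcal U}R_i\le\ln\Big(1+\frac{\mathbf h_k^H\mathbf Q_{\mathcal U}\mathbf h_k}{1+\mathbf h_k^H\mathbf Q_{\mathcal S_k^c}\mathbf h_k}\Big),\qquad \mathcal U\subseteq\mathcal S_k. \tag{1}
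$$
This includes superposition coding with successive cancellation in any device-dependent order.

Throughout, $\Lambda\triangleq\ln(KNP)$. The symbols $c,C$ denote positive absolute constants whose values may change between lines.

## III. Optimal Multi-Model Training Time

We make the following assumptions, with known parameters.

**Assumption 1.** Every $F_m^k$ is $L$-smooth and $\lambda$-strongly convex. We write $\kappa=L/\lambda$.

**Assumption 2.** For all $m$ and $k$, $\|\theta_m^\star\|^2\le\Gamma$ and $\|\nabla F_m^k(0)\|^2\le L^2\Gamma$.

For given channels, the design problem is
$$
\mathcal P_o:\quad T^\star(M)=\inf_{\text{protocols}}\ \sup_{\text{losses}}\ \mathbb E[T]
\qquad\text{s.t.}\quad \max_m\mathbb E\|\hat\theta_m-\theta_m^\star\|^2\le\varepsilon\Gamma .
$$
The constraint must hold for all losses that satisfy Assumptions 1 and 2.

**Theorem 1.** With probability at least $1-1/K$ over the channels, the following hold whenever $\kappa\ge\max\{2,g^2\}$ and $\varepsilon\le\min\{1/\kappa,e^{-16}\}$.

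(a) If $D$ exceeds a threshold $D_0(K,J,\kappa,\varepsilon)$, then
$$
T^\star(M)\ge c\,\frac{\ell}{\ln(KNP)}\cdot\frac{M\sqrt\kappa}{g}\ln\frac1\varepsilon .
$$
If rate splitting is allowed, this bound holds after division by $\ln(2P)$.

(b) If $N\ge C\ln K$ and $\ell\ge CD\ln(\kappa KD)$, then, without rate splitting,
$$
T^\star(M)\le C\,\frac{\ell}{\ln(1+P)}\cdot\frac{M\sqrt\kappa}{g}\ln\frac1\varepsilon .
$$

Sequential training takes time $MT^\star(1)$, and $g=1$ for a single model. Hence, under the conditions of both parts and for $P\ge(KN)^a$ with any fixed $a>0$, the gain defined in [4] is
$$
\frac{MT^\star(1)}{T^\star(M)}=\Theta\big(\min\{M,\sqrt N,\sqrt K\}\big).
$$
For every $P\ge1$, the gain is within a factor $O(\ln(KN))$ of this value.

Sections IV and V prove part (a), and Section VI proves part (b).

## IV. Limits of Downlink Multi-Group Multicast Beamforming

For a device set $\mathcal G$, let $\alpha(\mathcal G)=\min\{1,N/|\mathcal G|\}$, with $\alpha(\emptyset)=1$. This weight counts at most $N$ devices per group.

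**Theorem 2.** With probability at least $1-1/K$, the following hold simultaneously for all numbers of groups, all groupings, and all covariances.

(a) When interference is treated as noise,
$$
\sum_m\alpha(\mathcal K_m)\sum_{k\in\mathcal K_m}\ln(1+\mathrm{SINR}_k)\le CN\Lambda . \tag{2}
$$

(b) Under rate splitting, let $\mathcal D_i$ be the set of devices that decode stream $i$. Then
$$
\sum_i\min\{|\mathcal D_i|,N\}\,R_i\le CN\Lambda\ln(2P). \tag{3}
$$

In particular, (2) bounds the multicast sum rate of groups of size $b$ by $C(1+N/b)\Lambda$.

The proof compares the devices with a virtual $N$-antenna receiver whose capacity is tuned to $\Theta(\Lambda)$. Apart from $O(N)$ devices in deep interference nulls, the devices cannot do much better than this receiver.

### A. Channel Properties

**Lemma 1.** Let $\mathbf Z$ be an $n\times4n$ matrix with independent $\mathcal{CN}(0,1)$ entries, and let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $\mathbf Z\mathbf Z^H/n$. Then $\mathbb E(\sigma_1\cdots\sigma_j)^{-n}\le e^{nj}$ for $1\le j\le n$.

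*Proof.* Let $\mathbf V$ be an independent $n\times j$ standard complex Gaussian matrix, and set $X=\det(\mathbf V^H(\mathbf Z\mathbf Z^H)^{-1}\mathbf V)$. Rotate the range of $\mathbf V$ onto the last $j$ coordinates. Applying Gram–Schmidt to the columns of $\mathbf V$ and the rows of $\mathbf Z$ shows that $X$ has the law of
$$
\prod_{l=1}^j\frac{\chi_{n-l+1}}{\chi_{3n+l}},
$$
where the $\chi_a$ are independent Gamma variables of shape $a$ and unit scale. We have $\mathbb E\chi_a^n\le(2n)^n$ for $a\le n$, and $\mathbb E\chi_a^{-n}\le(2n)^{-n}$ for $a>3n$. Hence $\mathbb EX^n\le1$.

Keeping only the $j$ largest eigenvalues of $(\mathbf Z\mathbf Z^H)^{-1}$ gives
$$
X\ge\frac{|\det\mathbf V'|^2}{n^j\sigma_1\cdots\sigma_j},
$$
where $\mathbf V'$ is a $j\times j$ standard complex Gaussian matrix independent of $\mathbf Z$. Finally, $\mathbb E|\det\mathbf V'|^{2n}=\prod_{l\le j}\mathbb E\chi_l^n\ge(n!)^j\ge(n/e)^{nj}$. Combining these bounds proves the claim. ∎

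Let $\mathbf H_S$ be the matrix with columns $\mathbf h_k$, $k\in S$.

**Lemma 2.** With probability at least $1-1/K$, all of the following hold.

(a) For every $S$, $\|\mathbf H_S\|^2\le C(N+|S|\ln K)$.

(b) For every $S$ of size $4N$ and every $\mathbf Q\succeq0$,
$$
\ln\det(\mathbf I+\mathbf Q)\le\frac{e^2}{N}\sum_{k\in S}\mathbf h_k^H\mathbf Q\mathbf h_k+7\ln K .
$$

(c) If $N\ge C\ln K$, then every $\|\mathbf h_k\|^2\ge N/60$. Moreover, for each $b\le N/4$, at most a fraction $1/N$ of the sets of size $b$ have $\lambda_{\min}(\mathbf H_S^H\mathbf H_S)<N/60$.

*Proof.* We show that each part fails with probability at most $1/(3K)$.

(a) A real $N\times b$ standard Gaussian matrix has norm above $\sqrt N+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [15]. Apply this to the real and imaginary parts with $u^2=12b\ln K$. A union bound over the at most $K^b$ sets of each size $b$ gives the claim.

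(b) Let $\sigma_1\le\dots\le\sigma_N$ be the eigenvalues of $\mathbf H_S\mathbf H_S^H/N$. By Lemma 1 and Markov's inequality, the probability that $\prod_{l\le j}(e^2\sigma_l)^{-1}>K^7$ for some $j$ is at most $K^{-7N}\sum_{j\ge1}e^{-Nj}$. There are at most $K^{4N}$ sets. So, with the required probability, every $S$ satisfies
$$
\sum_l\ln^+\frac1{e^2\sigma_l}\le7\ln K .
$$
Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $\mathbf Q$. The trace inequality gives $\frac1N\sum_{k\in S}\mathbf h_k^H\mathbf Q\mathbf h_k\ge\sum_l\nu_l\sigma_l$. Now apply $\ln(1+\nu)\le\nu x+\ln^+(1/x)$, which holds for $\nu\ge0$ and $x>0$, with $\nu=\nu_l$ and $x=e^2\sigma_l$.

(c) Put $n=\lfloor N/4\rfloor\ge N/7$. Add independent rows to $\mathbf H_S^H$ and delete columns to obtain an $n\times4n$ matrix. Neither operation increases the smallest eigenvalue of the row Gram matrix. Lemma 1 with $j=1$ therefore shows that a fixed $S$ has $\lambda_{\min}<N/60$ with probability at most $e^{-N/7}$. By Markov's inequality and a union bound, (c) fails with probability at most $(K+N^2)e^{-N/7}$, which is small enough for large $C$. ∎

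We fix channels that satisfy Lemma 2 for the rest of the paper. By part (a), every device receives at a rate of at most
$$
R_{\max}\triangleq\max_k\ln(1+P\|\mathbf h_k\|^2)\le C\Lambda . \tag{4}
$$

### B. Comparison with a Virtual Receiver

For $\eta>0$ and $\mathbf B\succeq0$, define
$$
\Phi_\eta(\mathbf B)=\eta+\ln\det(\mathbf I+\eta\mathbf B).
$$
Its increments are
$$
\Phi_\eta(\mathbf B+\mathbf Q)-\Phi_\eta(\mathbf B)=\ln\det\big(\mathbf I+\eta\,\mathbf Q^{1/2}(\mathbf I+\eta\mathbf B)^{-1}\mathbf Q^{1/2}\big). \tag{5}
$$
They decrease as $\mathbf B$ increases, so $\Phi_\eta$ is monotone and subadditive.

Call device $k$ *shielded from* $\mathbf B$ if $\eta(1+\mathbf h_k^H\mathbf B\mathbf h_k)<\Lambda/4$. Such a device is also shielded from every $\mathbf B'\preceq\mathbf B$.

**Lemma 3.** If $\Phi_\eta(\mathbf B)\ge16\Lambda$, then fewer than $4N$ devices are shielded from $\mathbf B$.

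*Proof.* Suppose $4N$ devices are shielded. Then $\eta<\Lambda/4$, and Lemma 2(b) applied to $\eta\mathbf B$ gives $\Phi_\eta(\mathbf B)<(\frac14+e^2+7)\Lambda<16\Lambda$. ∎

**Lemma 4.** Let $\mathbf Q,\mathbf B\succeq0$. Let $\mathcal G'$ be the set of devices in $\mathcal G$ that are not shielded from $\mathbf B$. Then
$$
\alpha(\mathcal G)\sum_{k\in\mathcal G'}\ln\Big(1+\frac{\mathbf h_k^H\mathbf Q\mathbf h_k}{1+\mathbf h_k^H\mathbf B\mathbf h_k}\Big)\le CN\big[\Phi_\eta(\mathbf B+\mathbf Q)-\Phi_\eta(\mathbf B)\big].
$$

*Proof.* Put $\mathbf E=(\mathbf I+\eta\mathbf B)^{-1}$ and $u=\eta\operatorname{tr}(\mathbf Q\mathbf E)$. By (5), the bracket is at least $\ln(1+u)$.

Since $\mathbf Q\preceq(u/\eta)\mathbf E^{-1}$ and $\mathbf I-\mathbf E=\eta\mathbf B\mathbf E$, we have
$$
(\mathbf I-\mathbf E)\mathbf Q(\mathbf I-\mathbf E)\preceq u\eta\mathbf B^2\mathbf E\preceq u\mathbf B .
$$
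Splitting $\mathbf h=(\mathbf I-\mathbf E)\mathbf h+\mathbf E\mathbf h$ therefore gives
$$
\mathbf h^H\mathbf Q\mathbf h\le2u\,\mathbf h^H\mathbf B\mathbf h+2\,\mathbf h^H\mathbf E\mathbf Q\mathbf E\mathbf h .
$$

Let $\gamma_k$ be the fraction inside the logarithm. For $k\in\mathcal G'$, it follows that
$$
\gamma_k\le2u+\frac{8\eta}{\Lambda}\mathbf h_k^H\mathbf E\mathbf Q\mathbf E\mathbf h_k .
$$
Now $\operatorname{tr}(\mathbf E\mathbf Q\mathbf E)\le u/\eta$, because $\mathbf E^2\preceq\mathbf E$. With $\bar n=\max\{|\mathcal G|,N\}$, Lemma 2(a) gives
$$
\sum_{k\in\mathcal G'}\gamma_k\le2u|\mathcal G|+\frac{8u}{\Lambda}\|\mathbf H_{\mathcal G}\|^2\le Cu\bar n .
$$
Pad the sum with zeros to $\bar n$ terms and apply Jensen's inequality:
$$
\sum_{k\in\mathcal G'}\ln(1+\gamma_k)\le\bar n\ln(1+Cu)\le C\bar n\ln(1+u).
$$
The lemma follows because $\alpha(\mathcal G)\bar n=N$. ∎

### C. Proof of Theorem 2

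We write $\mathbf Q_{\le j}=\sum_{i\le j}\mathbf Q_i$, and similarly for other index ranges.

*Part (a).* Let $\mathbf Q=\sum_m\mathbf Q_m$ and $\mathbf B_m=\mathbf Q-\mathbf Q_m$. Choose $\eta$ so that $\Phi_\eta(\mathbf Q)=32\Lambda$. Let $j$ be the first index with $\Phi_\eta(\mathbf Q_{\le j})\ge16\Lambda$. Then $\Phi_\eta(\mathbf Q_{\ge j})\ge16\Lambda$ as well: this is immediate for $j=1$, and follows from subadditivity otherwise.

We have $\mathbf B_m\succeq\mathbf Q_{\le j}$ for $m>j$, and $\mathbf B_m\succeq\mathbf Q_{\ge j}$ for $m<j$. By Lemma 3, fewer than $8N$ devices outside group $j$ are shielded from their own interference $\mathbf B_m$. These devices and group $j$ together contribute at most $9NR_{\max}$ to (2).

By Lemma 4 and the decreasing increments in (5), the other devices contribute at most
$$
CN\sum_m\big[\Phi_\eta(\mathbf Q)-\Phi_\eta(\mathbf B_m)\big]\le CN\sum_m\big[\Phi_\eta(\mathbf Q_{\le m})-\Phi_\eta(\mathbf Q_{<m})\big]\le32CN\Lambda .
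$$
With (4), this proves (2).

*Part (b).* Order the streams so that $\alpha_i\triangleq\alpha(\mathcal D_i)$ is nondecreasing. Define
$$
f_i(\mathbf h)=\ln\Big(1+\frac{\mathbf h^H\mathbf Q_i\mathbf h}{1+\mathbf h^H\mathbf Q_{>i}\mathbf h}\Big).
$$
Apply (1) to $\mathcal U=\{i\in\mathcal S_k:i\ge a\}$, and expand its right side as a telescoping sum in increasing order of $i$. The interference in the term for stream $i$ includes every stream after $i$. Hence $\sum_{i\in\mathcal U}R_i\le\sum_{i\in\mathcal U}f_i(\mathbf h_k)$. Multiply by $\alpha_a-\alpha_{a-1}\ge0$, with $\alpha_0=0$, and sum over $a$ and $k$:
$$
\sum_i\min\{|\mathcal D_i|,N\}R_i\le\sum_i\alpha_i\sum_{k\in\mathcal D_i}f_i(\mathbf h_k). \tag{6}
$$

Let $\eta_i$ be the smallest integer power of two with $\Phi_{\eta_i}(\mathbf Q_{>i})\ge16\Lambda$. Since $\Phi_{2\eta}\le2\Phi_\eta$, we have $\Phi_{\eta_i}(\mathbf Q_{>i})<32\Lambda$. Also $\eta\le\Phi_\eta(\mathbf Q_{>i})\le\eta(1+P)$. So the nondecreasing sequence $\eta_i$ takes at most $C\ln(2P)$ values.

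Consider an interval $[a,b]$ of streams with a common value $\eta$. Its contribution to (6) has three parts.

- Stream $a$ contributes at most $NR_{\max}$.
- Fewer than $4N$ devices are shielded from $\mathbf Q_{>b}$. Each contributes at most $\sum_if_i(\mathbf h_k)\le R_{\max}$.
- By Lemma 4, the remaining terms total at most $CN[\Phi_\eta(\mathbf Q_{>a})-\Phi_\eta(\mathbf Q_{>b})]\le32CN\Lambda$.

Summing over the intervals proves (3). ∎

## V. Convergence Rate Lower Bound

We now show that each model must be delivered to many devices, where no round counts for more than $n$ of them.

**Proposition 1.** Let $n$ be an integer with $1\le n\le K/2$. Let $\kappa\ge\max\{2,n\}$, $\varepsilon\le e^{-16}$, and $D\ge D_0(K,J,\kappa,\varepsilon)$. There is a distribution of losses satisfying Assumptions 1 and 2 under which every feasible protocol obeys
$$
\mathbb EX_m\ge2^{-10}\sqrt{n\kappa}\,\ln\frac1\varepsilon\quad\text{for every }m,
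\qquad\text{where }X_m\triangleq\sum_t\min\{|\mathcal K_{m,t}|,n\}.
$$

### A. The Hard Losses

By scaling, take $\Gamma=4$. The $M$ models are independent copies of the following instance, so we drop $m$.

Let $r=\lfloor\frac1{16}\sqrt{\kappa/n}\ln(1/\varepsilon)\rfloor\ge1$. Draw uniformly random orthonormal vectors $e_1,\dots,e_{2r}$, and write $x_j=\langle e_j,x\rangle$.

Form $2n$ disjoint classes of $\lfloor K/2n\rfloor$ devices. Call $n$ of them odd and the others even. For $1\le j<2r$, *link* $j$ joins coordinates $j$ and $j+1$. It is held by one class of the same parity as $j$, chosen uniformly and independently. For a small $\vartheta>0$, define
$$
\mathcal C_k=\{y:\|y\|\le2,\ |y_j-y_{j+1}|\le\vartheta\text{ for all links }j\text{ held by }k\},
$$
$$
F^k(x)=\frac\lambda2\|x\|^2-ax_1+\frac{L-\lambda}{2}\operatorname{dist}^2(x,\mathcal C_k).
$$
These losses satisfy Assumption 1.

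The links of one device involve disjoint pairs of coordinates. Projecting onto their slabs does not increase the norm. So for $\|x\|\le2$,
$$
F(x)=\frac\lambda2\|x\|^2-ax_1+\frac\mu2\sum_j(|x_j-x_{j+1}|-\vartheta)_+^2, \tag{7}
$$
where $\mu=(L-\lambda)\lfloor K/2n\rfloor/(2K)\ge(L-\lambda)/(8n)$.

For $\vartheta=0$, the stationarity equations show that the right side of (7) is minimized at a point $x^\circ$ with
$$
x_j^\circ\propto\cosh\big(\omega(2r+\tfrac12-j)\big),\qquad2\cosh\omega=2+\lambda/\mu .
$$
Thus $\omega\le\sqrt{\lambda/\mu}\le4\sqrt{n/\kappa}$. Choose $a>0$ so that $\|x^\circ\|=1$. Since $x^\circ_{j+r}\ge e^{-\omega r}x_j^\circ$ for $j\le r$,
$$
\Big(\sum_{j>r}(x_j^\circ)^2\Big)^{1/2}\ge\frac{e^{-\omega r}}{\sqrt2}. \tag{8}
$$

As $\vartheta\to0$, the gradient of the right side of (7) converges uniformly, so its minimizer tends to $x^\circ$. Fix $\vartheta$, independently of $D$, so that this minimizer is within $e^{-\omega r}/10$ of $x^\circ$. It lies inside the ball of radius $2$, so it equals $\theta^\star$. Also $\|\nabla F^k(0)\|=\|\nabla F(0)\|\le L\|\theta^\star\|$. Hence Assumption 2 holds.

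### B. Proof of Proposition 1

Fix a model, and treat the other models as part of the protocol's randomness. Put $X_0=nr/16$. Suppose for contradiction that $\Pr(X_m\le X_0)\ge1/2$.

*An idealized run.* We maintain a frontier $j$, initially $1$. Evaluations are answered with all links beyond $j$ deleted from $\mathcal C_k$. If a holder of link $j$ is scheduled, the frontier moves to $j+1$ at the end of that round. Given the link assignment and the protocol's randomness, the history before a round with frontier $j$ depends only on $e_1,\dots,e_j$.

We follow this run while $j\le r$ and the running value of $X_m$ is at most $X_0$. At most $KJX_0$ evaluations of this model occur in that time.

*The idealized and real runs agree.* Consider an evaluation by device $k$, and let $y$ be the projection of its query onto the truncated set. If $k$ does not hold link $j$, then $y$ depends only on $e_1,\dots,e_j$. If it does, then $y$ depends only on $e_1,\dots,e_{j+1}$, and $k$ does not hold link $j+1$. In both cases, the deleted links of $k$ involve only later directions.

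Each later direction $e_i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $D-2r$. So $\mathbb Ey_i^2\le4/(D-2r)$. If all these coordinates have magnitude at most $\vartheta/2$, then $y\in\mathcal C_k$. In that case $y$ is also the projection onto $\mathcal C_k$, and the real and idealized answers coincide.

By Markov's inequality and a union bound, the two runs agree except with probability $o(1)$ as $D\to\infty$. This error term depends only on $K,J,\kappa,\varepsilon$ and $D$.

*The frontier moves slowly.* Until a holder of the frontier link $j$ is scheduled, no answer depends on which class holds it. List the $n$ candidate classes in the order in which the protocol would schedule them if every attempt failed, appending any that it would never schedule. The rank $U_j$ of the true class is uniform on $\{1,\dots,n\}$, given the past.

A group of size $b$ meets at most $\min\{b,n\}$ candidate classes. So passing link $j$ adds at least $U_j$ to $X_m$. If $\sum_{j\le r}U_j\le X_0$, then at least half of the $U_j$ are at most $n/8$. By Markov's inequality, this has probability at most $1/4$. Therefore, with probability at least $1/4-o(1)$, the two runs agree and stop with frontier at most $r$.

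*The output is inaccurate.* On this event, let $\theta'$ be the projection of $\hat\theta$ onto the ball of radius $2$. The same second-moment bound gives $\sum_{j>r}(\theta'_j)^2\le e^{-2\omega r}/100$, except with probability $o(1)$. By (8),
$$
\|\hat\theta-\theta^\star\|\ge\|\theta'-\theta^\star\|\ge\Big(\frac1{\sqrt2}-\frac15\Big)e^{-\omega r}\ge\frac12e^{-\omega r}.
$$
For large $D$, this occurs with probability at least $1/5$. Since $2\omega r\le\frac12\ln(1/\varepsilon)$, we obtain
$$
\mathbb E\|\hat\theta-\theta^\star\|^2\ge\sqrt\varepsilon/20>4\varepsilon=\varepsilon\Gamma,
$$
which contradicts feasibility. Hence $\mathbb EX_m\ge X_0/2\ge2^{-10}\sqrt{n\kappa}\ln(1/\varepsilon)$. ∎

### C. Proof of Theorem 1(a)

By (4), a round with a nonempty group has $T_t\ge c\ell/\Lambda$. Proposition 1 with $n=1$ then gives
$$
T^\star(M)\ge c\,\frac\ell\Lambda\sqrt\kappa\ln\frac1\varepsilon .
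$$
This is the claim when $g=M$.

Otherwise $g^2=\min\{N,K\}$. Take $n=\max\{1,\lfloor g^2/2\rfloor\}\ge g^2/3$. Every round satisfies
$$
\ell\sum_m\min\{|\mathcal K_{m,t}|,n\}\le Cg^2\Lambda T_t. \tag{9}
$$
For $N\le K$, this follows by integrating (2) over the round. For $K<N$, it follows from $\sum_m|\mathcal K_{m,t}|\le K$ and $T_t\ge c\ell/\Lambda$. Summing (9) over rounds and applying Proposition 1 gives
$$
c\,\ell Mg\sqrt\kappa\ln(1/\varepsilon)\le Cg^2\Lambda\,\mathbb ET,
$$
as required.

Under rate splitting, let $R_{i,m}$ be the part of $R_i$ devoted to packet $m$. The weighted delivery rate is
$$
\sum_{i,m}\alpha(\mathcal K_m)\,|\mathcal K_m\cap\mathcal D_i|\,R_{i,m}\le\sum_i\min\{|\mathcal D_i|,N\}R_i .
$$
So (3) gives (9) with an extra factor $\ln(2P)$, and the rest of the argument is unchanged. ∎

## VI. Multi-Model Downlink-Uplink Design

### A. Transmissions and Model Updates

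We describe one model and drop $m$. Set
$$
s=\lceil g/4\rceil,\qquad p=\frac1{2s},\qquad\tau=\frac1{2\sqrt\kappa}\le p,\qquad\delta=c\,\kappa^{-5/4}\le\tfrac12 .
$$

For $\|u\|\le\rho$, let $\mathcal Q_\rho(u)$ round each coordinate to the nearest multiple of $\delta\rho/\sqrt D$, with $\mathcal Q_0=0$. Then $\|\mathcal Q_\rho(u)-u\|\le\delta\rho$. We write $\mathcal Q(u)=\mathcal Q_{\|u\|}(u)$. Each coordinate is represented by an integer of magnitude at most $\sqrt D/\delta+1$, so the vector fits in a packet of $CD\ln(\kappa KD)$ nats.

The server keeps vectors $y,v,z$, and all devices know $z$. Device $k$ keeps a vector $\phi_k$, and the server knows their mean $\bar\phi$. Everyone knows a number $\xi\ge\max_k\|\phi_k-\nabla F^k(z)\|$. Initially all vectors are zero and $\xi=L\sqrt\Gamma$. One iteration has three steps.

1. *Sampled round.* Set $x=\tau v+pz+(1-\tau-p)y$. Send $\mathcal Q(x-z)$ to a uniformly random set of $s$ devices. Each forms $\hat x=z+\mathcal Q(x-z)$ and returns $\mathcal Q_\rho(\nabla F^k(\hat x)-\nabla F^k(z))$, with $\rho=L\|\hat x-z\|$. Let $\hat G$ be $\bar\phi$ plus the mean of these replies.

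2. *Server update.* Set
$$
y^+=x-\frac{\hat G}{2L},\qquad v^+=\frac{v+\tau x-\tau\hat G/\lambda}{1+\tau}.
$$

3. *Refresh round, with probability $p$.* Broadcast $\mathcal Q(y-z)$ to all devices, and set $z^+=z+\mathcal Q(y-z)$. With $\rho=\xi+L\|z^+-z\|$, each device adds $\mathcal Q_\rho(\nabla F^k(z^+)-\phi_k)$ to $\phi_k$ and returns this increment. Set $\xi^+=\delta\rho$. If there is no refresh, $z$, $\phi_k$ and $\xi$ are unchanged.

### B. Convergence Rate Analysis

**Proposition 2.** After $t$ iterations, $\mathbb E\|v-\theta^\star\|^2\le C\kappa^2\Gamma e^{-\tau t/12}$.

*Proof.* Let $f=F-F(\theta^\star)$ and $\beta=1+\tau/(2p)\in[1,\frac32]$. Define
$$
V=f(y)+\frac\lambda2(1+\tau)\|v-\theta^\star\|^2+\beta f(z).
$$
Expectations below are conditional on the current state.

*An exact step.* First replace $\hat G$ by the unquantized estimate $G$, which is $\nabla F(z)$ plus the sample mean of $\nabla F^k(x)-\nabla F^k(z)$. Also let a refresh set $z^+=y$.

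Write $d=\nabla F(x)$ and $\Delta=F(z)-F(x)-\langle d,z-x\rangle$. Then $\mathbb EG=d$. By co-coercivity, $\sigma^2\triangleq\mathbb E\|G-d\|^2\le2L\Delta/s=4pL\Delta$.

Smoothness, convexity of the squared norm, and the convexity inequalities from $x$ to $\theta^\star,z,y$ give, respectively,
$$
\mathbb Ef(y^+)\le f(x)-\frac{\|d\|^2}{2L}+\frac{\|d\|^2+\sigma^2}{8L},
$$
$$
\frac\lambda2(1+\tau)\mathbb E\|v^+-\theta^\star\|^2\le\frac\lambda2\|v-\theta^\star\|^2-\tau\langle d,v-\theta^\star\rangle+\frac{\|d\|^2+\sigma^2}{8L}+\frac{\tau\lambda}2\|x-\theta^\star\|^2,
$$
$$
f(x)\le pf(z)+(1-\tau-p)f(y)+\tau\langle d,v-\theta^\star\rangle-\frac{\tau\lambda}2\|x-\theta^\star\|^2-p\Delta .
$$
Add these three inequalities and $\beta\mathbb Ef(z^+)=\beta pf(y)+\beta(1-p)f(z)$. The result is
$$
\mathbb EV^+\le\Big(1-\frac\tau2\Big)f(y)+\frac\lambda2\|v-\theta^\star\|^2+\Big(\beta-\frac\tau2\Big)f(z)\le\Big(1-\frac\tau3\Big)V .
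$$

*Quantization.* The points $x,y,v,z$ all lie within $R=\sqrt{2V/\lambda}$ of $\theta^\star$. Hence $\|\hat G-G\|\le\xi+6\delta LR$. A refreshed $z^+$ is within $2\delta R$ of $y$.

Every nonnegative $L'$-smooth function $\psi$ satisfies
$$
\psi(u+w)\le\Big(1+\frac\tau6\Big)\psi(u)+\Big(1+\frac6\tau\Big)\frac{L'}2\|w\|^2 .
$$
Apply this to the three terms of $V$. For the actual step and an absolute constant $C_1$, we get
$$
\mathbb EV^+\le\Big(1-\frac\tau6\Big)V+\frac{C_1}{\tau}\Big(\frac{\xi^2}L+\delta^2\kappa V\Big).
$$
A refresh gives $\xi^+\le\delta(\xi+4LR)$. Since $p\ge\tau$ and $\delta\le1/2$,
$$
\mathbb E(\xi^+)^2\le\Big(1-\frac\tau2\Big)\xi^2+64\delta^2L\kappa V .
$$

Put $W=V+4C_1\xi^2/(L\tau^2)$. Our choice of $\delta$ makes $\delta^2\kappa/\tau^3$ an arbitrarily small constant, so the last two bounds give $\mathbb EW^+\le(1-\tau/12)W$. Initially $W\le C\kappa L\Gamma$, and always $\|v-\theta^\star\|^2\le2W/\lambda$. ∎

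### C. Downlink Beamforming and Proof of Theorem 1(b)

Since $\varepsilon\le1/\kappa$, Proposition 2 shows that $C\sqrt\kappa\ln(1/\varepsilon)$ iterations per model suffice. It remains to bound their air time.

Each refresh uses its own round, with covariance $(P/N)\mathbf I$. By Lemma 2(c), it takes at most $\ell/\ln(1+P/60)$ channel uses.

The sampled rounds serve $s$ models at once. Draw a uniformly random set $S$ of $s^2$ devices, and split it at random into $s$ equal groups. This is possible because either $s=1$ or $s^2\le\min\{N,K\}/4$. Each model sees a uniform sample that is independent of the past, which is all that Proposition 2 requires.

If $\lambda_{\min}(\mathbf H_S^H\mathbf H_S)\ge N/60$, use the zero-forcing beamformers
$$
\mathbf w_m=\sqrt{P/15}\;\mathbf H_S(\mathbf H_S^H\mathbf H_S)^{-1}\mathbf 1_{\mathcal K_m},
$$
where $\mathbf 1_{\mathcal K_m}$ is the indicator vector of group $m$ within $S$. Their total power is at most $4Ps^2/N\le P$, and every scheduled device has SINR $P/15$.

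Otherwise, serve the $s$ groups in turn with covariance $(P/N)\mathbf I$. By Lemma 2(c), this happens with probability at most $1/N$. So a sampled round has expected length at most $C\ell/\ln(1+P)$.

One iteration of all $M$ models takes $\lceil M/s\rceil+Mp\le10M/g$ rounds in expectation. Multiplying the number of iterations, the rounds per iteration, and the round length proves Theorem 1(b). ∎

### D. Implications for Existing Designs

*Scheduling every device can forfeit the gain.* The round robin rule of [4], [5] uses $M$ groups of size $K/M$ in every round. By (2), such a round takes at least $c\,\ell\min\{M,K/N\}/\Lambda$ channel uses. Proposition 1 requires $c\sqrt\kappa\ln(1/\varepsilon)$ rounds. So if $K\ge MN$ and $P\ge(KN)^a$, this rule gains at most a constant factor over sequential training, whatever the optimizer. Subsampling gains $\Theta(\min\{M,\sqrt N\})$ in the same system.

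*Channel-aware grouping cannot remove the interference.* Let $\zeta$ be the mean inverse SINR over $M$ groups of size $K/M$. Up to scaling, this is the objective minimized in [5]. The function $\ln(1+1/x)$ is convex, so (2) gives
$$
\ln(1+1/\zeta)\le\frac{C\Lambda}{\min\{M,K/N\}}
$$
for every grouping and all beamformers.

*Analog transmission is covered.* Suppose models are sent uncoded over $D/2$ channel uses, and a device trains only if its SINR meets a target $\gamma$. This is a round with $\ell=(D/2)\ln(1+\gamma)$, so Theorem 1(a) applies.

*Path loss changes only the power.* If the path gains lie in $[G_{\min},1]$, the lower bounds are unchanged. The upper bound holds with $P$ replaced by $PG_{\min}$.

## VII. Conclusion

We have determined the optimal order of the downlink time for multi-model FL with beamforming. Concurrent training gains a factor $\min\{M,\sqrt N,\sqrt K\}$ over sequential training, and zero-forcing to small random groups attains this order. The bounds match up to constants when $P\ge(KN)^a$, and up to logarithmic factors at fixed $P$ or with rate splitting.

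The law does not cover devices that train on partial or heavily distorted downloads, nor non-Gaussian codes. Some restriction on the codes is necessary for Theorem 2. As $P\to\infty$, interference alignment achieves a sum rate of $(1-o(1))\frac{MN}{M+N-1}\ln P$ for any fixed group size [16], [17]. Whether structured codes can beat the square-root law at a power polynomial in $N$ and $K$ remains open.
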